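# Exact Factorizations of Boltzmann Distributions without the Running Intersection Property

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Factorization Theorem of Mühlenbein, Mahnig and Ochoa Rodriguez writes the Boltzmann distribution of an additively decomposed function as a product of conditional distributions. It assumes the running intersection property, so its tables grow exponentially with the treewidth. In this paper auxiliary variables are admitted. The assumption can then be dropped while the factorization stays exact. First it is replaced by a condition on mutation operators which, for functions of polynomial length and span, is necessary and sufficient for polynomial size along the annealing path. The condition holds for the Ising ferromagnet on every graph and at every temperature. Then a factorization of size $O(n\log n)$ and depth $O(\log n)$ is constructed for all weakly coupled functions with bounded overlap. Without auxiliary variables, or with the running intersection property, such functions can require size $2^{\Omega(\sqrt n)}$ on grids and $2^{\Omega(n)}$ on expanders.

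**Keywords**

additively decomposed functions, Boltzmann distribution, Bayesian networks, auxiliary variables, running intersection property, exact sampling

## 1. Introduction

An estimation of distribution algorithm draws its search points from a probability model. For a fitness function $f$ on $\{0,1\}^n$, the model suggested by theory is the Boltzmann distribution

$$p_f(x)=\frac{e^{f(x)}}{\sum_y e^{f(y)}}. \tag{1}$$

The temperature is absorbed into $f$. A basis $u$ corresponds to the function $(\ln u)f$.

Mühlenbein, Mahnig and Ochoa Rodriguez (1999) proved that (1) is a product of small conditional distributions if $f$ is a sum of subfunctions whose defining sets have the running intersection property. A point can then be generated exactly, in a fixed number of steps. They also observed that a 2-D grid needs sets of order $\sqrt n$ variables. For grids they therefore used approximate factorizations.

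This raises the following question: *Can a Boltzmann distribution of large treewidth be represented exactly by a small product of conditional distributions?*

We show that it can, if the product may contain auxiliary variables which are summed out. Theorem 1 replaces the condition on the defining sets by a condition on the mean fitness after mutation, and gives polynomial size. Theorem 2 gives almost linear size for weak couplings on any graph of bounded degree. Neither factorization has an error term or a probability of failure.

Section 2 contains the definitions and the earlier work. Two lemmas on selection are proven in Section 3. They lead to the extended factorization theorem in Section 4. The factorization of almost linear size is constructed in Section 5. Section 6 shows that auxiliary variables must be admitted and that the running intersection property must be given up.

## 2. Factorizations with Auxiliary Variables

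**Definition:** An *additively decomposed function* (ADF) is a sum

$$f(x)=\sum_{j=1}^{l}f_j(x_{s_j}),\qquad \emptyset\neq s_j\subseteq\{1,\dots,n\}.$$

Its *length* is $L(f)=n+\sum_j2^{|s_j|}$. The *span* of a subfunction is its maximum minus its minimum.

Set $b_j=s_j\setminus(s_1\cup\dots\cup s_{j-1})$ and $c_j=s_j\setminus b_j$. The *running intersection property* says that each $c_j$ with $j\ge2$ is contained in one earlier set. The result to be extended is Theorem 3 of Mühlenbein et al. (1999).

**Factorization Theorem:** *Assume that the sets $s_j$ cover all variables, that no $b_j$ is empty, and that the running intersection property holds. Then*

$$p_f(x)=\prod_{j=1}^{l}p_f(x_{b_j}\mid x_{c_j}). \tag{2}$$

We use the following wider notion.

**Definition:** A *factorization* is a sequence of binary variables $V_1,\dots,V_m$. Each $V_i$ has a set $\Pi_i$ of earlier variables, its parents, and a table of real conditional probabilities $P(v_i\mid\pi_i)$. Of these variables, $n$ are designated as $X_1,\dots,X_n$. The others are *auxiliary*. The factorization is *exact* for $p$ if, for every $x$,

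$$p(x)=\sum_{\text{auxiliary values}}\ \prod_{i=1}^{m}P(v_i\mid\pi_i). \tag{3}$$

Its *size* is $\sum_i2^{|\Pi_i|}$. Its *depth* is the length of the longest chain of parents. An *operator* is a factorization with additional input variables, which have no tables.

Expanded variable by variable, (2) has size at most $L(f)$ and no auxiliary variables.

A biased coin is a table without parents. A Boolean gate is a table with entries 0 and 1. Conversely, a table with $k$ parents can be replaced by $2^k$ coins and $O(2^k)$ gates with two inputs. At the cost of a constant factor in size, every variable therefore has at most two parents.

We describe factorizations as procedures with a fixed list of steps. A conditional step is always executed, and its result is ignored when the condition is false. The symbol $\tilde O$ hides a fixed power of the logarithm of its argument.

Large treewidth has been approached in several ways:

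- Approximate factorizations (Mühlenbein & Höns 2005)
- Better orderings of the variables (Biswal et al. 2026)
- Determinant formulas (Thomas & Middleton 2009, Liu et al. 2026)
- Perfect sampling (Propp & Wilson 1996, Fill & Huber 2000, Feng et al. 2019, Göbel et al. 2024)

The first method gives up exactness. The second cannot get below the treewidth. The third is exact, but it is restricted to special models such as planar Ising systems without fields.

The fourth method is closest to our work. The sampler of Feng et al. (2019) needs linear expected time for weak couplings. Göbel et al. (2024) turn any rapidly mixing Markov chain into a perfect sampler with polynomial expected time. They call a routine of exponential cost with small probability, and they ask about stronger guarantees on the running time. Equation (3) demands a bound on *every* run. A perfect sampler which is simply stopped after a fixed number of steps either fails or has an error. To our knowledge, exact factorizations of the sizes obtained here were not known.

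## 3. Selection with a Bounded Population

**Definition:** A *trial* for $p$ with success probability $\alpha>0$ is a factorization with an additional output bit $B$ such that $P(X=x,B=1)=\alpha\,p(x)$ for all $x$.

The first lemma removes the failures of a trial. It is elementary and may be folklore.

LEMMA 1 *If a positive distribution $p$ has a trial of size $S$ with success probability $\alpha$, then it has an exact factorization of size $O(nS/\alpha)$.*

**Proof:** Let $x^*$ be a most probable point and $q=p(x^*)$. Then $2^{-n}\le q<1$. Since $q\ln(1/q)\le1-q$, we have

$$\ln(1/q)=(1-q)\ln(1/q)+q\ln(1/q)\le(n+1)(1-q).$$

Run $M=\lceil(n+1)/\alpha\rceil$ independent trials. Call a trial good if $B=1$ and $X\ne x^*$. The probability $\rho$ that some trial is good fulfills

$$1-\rho=\bigl(1-\alpha(1-q)\bigr)^M\le e^{-(n+1)(1-q)}\le q .$$

Flip a coin with probability $(1-q)/\rho\le1$. If it shows 1 and a good trial exists, output the point of the first good trial. Otherwise output $x^*$.

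The first case has probability $1-q$, and its point has distribution $p(\cdot\mid X\neq x^*)$. So the output has distribution $p$. □

The second lemma multiplies all survival probabilities of an operator by the same factor. With independent copies of an unknown operator, this is the problem of a linear Bernoulli factory (Keane & O'Brien 1994), which needs an unbounded number of copies. We make the copies dependent instead. The random shifts used for this go back to Lautemann (1983).

LEMMA 2 *Let an operator of size $S$ map $x\in\{0,1\}^n$ to a point $Y\in\{0,1\}^n$ and a bit $B$. Write $A(y\mid x)=P(Y=y,B=1\mid x)$. Assume $\sum_yA(y\mid x)\le\gamma$ for all $x$, and let $0<\epsilon\le1$. Then there is an operator of size $\tilde O(S^2/\epsilon^2)$ with*

$$A'(y\mid x)=\frac{A(y\mid x)}{\gamma+\epsilon}\qquad\text{for all }x,y. \tag{4}$$

**Proof:** Write the operator as a Boolean circuit with $O(S)$ gates, fed by $m\le S$ independent coins with probabilities $\phi_1,\dots,\phi_m$. Note that $n\le S$. Set

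$$Q=\lceil2S/\epsilon\rceil,\qquad N=\bigl\lceil2\epsilon^{-2}\bigl(S\ln(4Q)+1\bigr)\bigr\rceil .$$

Let $U_1,\dots,U_m$ be independent and uniform on $[0,1)$. We run $N$ copies of the circuit on the same input. In copy $i$, coin $k$ shows 1 if

$$(U_k+a_{ik})\bmod1<\phi_k ,$$

where the $a_{ik}\in\{0,1/Q,\dots,(Q-1)/Q\}$ are fixed shifts. For any choice of shifts, each single copy has the distribution of the given operator. A copy *survives* if its bit $B$ is 1.

We claim that the shifts can be chosen so that there are never more than $N(\gamma+\epsilon)$ survivors.

The points $-t/Q$ and $\phi_k-t/Q$ modulo 1, for $0\le t<Q$, cut $[0,1)$ into at most $2Q$ half-open intervals. These intervals do not depend on the shifts. The interval containing $U_k$ determines coin $k$ in all copies. So it suffices to consider at most $2^n(2Q)^m\le(4Q)^S$ cases for $(x,U)$.

Fix one case and choose all shifts independently and uniformly. Then all coins of all copies are independent, and coin $k$ has a probability within $1/Q$ of $\phi_k$. Hence each copy survives with probability at most $\gamma+m/Q\le\gamma+\epsilon/2$. By Hoeffding's inequality, there are more than $N(\gamma+\epsilon)$ survivors with probability at most

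$$e^{-N\epsilon^2/2}<(4Q)^{-S}.$$

Summing over the cases proves the claim. Fix such shifts.

Let $C=N(\gamma+\epsilon)$. Independently of the copies, draw an integer $J$ which takes each of the values $1,\dots,\min(N,\lfloor C\rfloor)$ with probability $1/C$, and is 0 otherwise. Output the point of the $J$-th survivor and $B=1$ if that survivor exists. Otherwise output $B=0$.

By the claim, every survivor is selected with probability exactly $1/C$. Thus $A'(y\mid x)=N A(y\mid x)/C$, which is (4).

The real variables $U_k$ need not be generated. The bits which compare $U_k$ with its cut points, taken in increasing order, form a Markov chain. Each shifted coin is a function of two of these bits. This part has size $O(SQ)$. The copies have size $O(SN)$. Counting and selecting have size $O(N(n+\log N))$. □

## 4. The Extended Factorization Theorem

We split the function into a part with the running intersection property and an arbitrary remainder. The first part may be zero, with the single variables as its defining sets. The remainder is switched on gradually, as in annealed importance sampling (Neal 2001). Lemma 2 takes the place of the importance weights.

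THEOREM 1 (EXTENDED FACTORIZATION THEOREM) *Let $f=f^0+g$, where $f^0$ fulfills the assumptions of the Factorization Theorem and $g=\sum_jg_j$ is any ADF. Set*

$$L=L(f^0)+L(g),\qquad W=\max\Bigl\{1,\sum_j\operatorname{span}(g_j)\Bigr\}.$$

*Let $p_\theta$ be the Boltzmann distribution of $f^0+\theta g$. Assume that for each $\theta\in[0,1]$ there is a mutation operator $K_\theta(y\mid x)$ of size at most $S$ with*

$$\sum_xp_\theta(x)K_\theta(y\mid x)=p_\theta(y)\qquad\text{for all }y, \tag{5}$$

$$\sum_yK_\theta(y\mid x)\,g(y)\le\sum_yp_\theta(y)\,g(y)+\eta\qquad\text{for all }x. \tag{6}$$

*Then $p_f$ has an exact factorization of size*

$$\tilde O\bigl(e^{\eta}\,n\,W^6\,(S+L)^2\bigr). \tag{7}$$

*Conversely, if every $p_\theta$ has an exact factorization of size at most $S$, then operators of size at most $S$ exist which fulfill (5) and (6) with $\eta=0$.*

**Proof:** For the converse, let $K_\theta$ ignore its input and generate a point from $p_\theta$.

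For the direct part, subtract constants so that $\max g_j=0$ for all $j$. Then $-W\le g\le0$. Averaging (6) over $p_\theta$ and using (5) gives $\eta\ge0$. Let $T=\lceil W^2\rceil$. For $0\le t<T$ define

$$\bar g_t=\sum_yp_{t/T}(y)\,g(y),\qquad\zeta_t=\sum_yp_{t/T}(y)\,e^{g(y)/T}.$$

Stage $t$ applies $K_{t/T}$ and obtains a point $Y$. It then flips one coin for each $j$, with probability $e^{g_j(Y)/T}$. It sets $B=1$ if all these coins show 1. This operator has size $O(S+L)$, and

$$A_t(y\mid x)=K_{t/T}(y\mid x)\,e^{g(y)/T}.$$

From (5) we obtain

$$\sum_xp_{t/T}(x)A_t(y\mid x)=\zeta_t\,p_{(t+1)/T}(y). \tag{8}$$

Hoeffding's lemma states that $Ee^{V}\le e^{EV+w^2/8}$ for a random variable $V$ with values in an interval of length $w$. Together with (6) it gives, for all $x$,

$$\sum_yA_t(y\mid x)\le\gamma_t:=\exp\Bigl(\frac{\bar g_t+\eta}{T}+\frac{W^2}{8T^2}\Bigr).$$

Apply Lemma 2 with $\gamma=\gamma_t$ and $\epsilon=1/T$. For the new operator $A_t'$, Equation (8) holds with $\zeta_t$ replaced by

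$$\alpha_t=\frac{\zeta_t}{\gamma_t+1/T}.$$

We have $\gamma_t\ge e^{-W/T}\ge1/e$, and so $\gamma_t+1/T\le\gamma_te^{e/T}$. Jensen's inequality gives $\zeta_t\ge e^{\bar g_t/T}$. Since $W^2\le T$, it follows that

$$\alpha_t\ge\exp\Bigl(-\frac{\eta+1/8+e}{T}\Bigr)\ge e^{-(\eta+3)/T}.$$

Now generate a point from $p_0$ by (2), and apply $A_0',\dots,A_{T-1}'$ in turn. Declare success if all $T$ bits are 1. By induction on $t$, this is a trial for $p_1=p_f$ with success probability

$$\prod_t\alpha_t\ge e^{-\eta-3}.$$

Its size is $\tilde O(T^3(S+L)^2)$. Lemma 1 gives (7). □

**Remark:** Consider a family of functions for which $L$ and $W$ are polynomial in $n$. Then all $p_\theta$ have exact factorizations of polynomial size *if and only if* there are operators of polynomial size fulfilling (5) and (6) with $\eta=O(\log n)$. The graph does not appear in this condition. The operators are not required to mix. Only the mean of $g$ is constrained, and only from above.

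### 4.1. Rapidly Mixing Chains and Ising Systems

The *mixing time* of a Markov chain is the number of steps after which its total variation distance from the stationary distribution is at most $1/4$, for every start.

**Proposition 1:** *Assume that each $p_\theta$ is stationary for a Markov chain with mixing time at most $\tau$, whose step is an operator of size at most $S_0$. Then $p_f$ has an exact factorization of size polynomial in $L$, $W$, $S_0$ and $\tau$.*

**Proof:** After $r\tau$ steps the distance is at most $2^{-r}$ (Levin & Peres 2017, Section 4.5). Let $K_\theta$ consist of $\lceil\log_2(2W)\rceil\tau$ steps. Then (5) holds, and (6) holds with $\eta=1$. □

For a graph with $n$ vertices and edge set $E$, set $\sigma_v=2x_v-1$ and

$$F_\beta(x)=\beta\sum_{\{u,v\}\in E}\sigma_u\sigma_v . \tag{9}$$

**Proposition 2:** *The Boltzmann distribution of $F_\beta$ has an exact factorization*

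*(a) of size polynomial in $n$ and $\beta$, for every graph and every $\beta>0$;*

*(b) of size polynomial in $n$, for every graph of maximum degree at most $\Delta$, if $\Delta\ge3$ and $\beta<0$ are fixed and $(\Delta-1)\tanh|\beta|<1$.*

**Proof:** We use Proposition 1 with $f^0=0$.

(a) The Swendsen–Wang chain has mixing time polynomial in $n$ and $\beta$ on every graph (Guo & Jerrum 2018). One step flips a coin for each edge, computes connected components, and flips a fair coin for each component. This is an operator of polynomial size.

(b) The single-site heat bath chain has mixing time $O(n\log n)$ on these graphs, uniformly for all couplings of absolute value at most $|\beta|$ (Chen et al. 2021). One step has size $O(2^\Delta n)$. □

**Remark:** Jerrum, Valiant and Vazirani (1986) obtain a trial from accurate estimates of all conditional probabilities. Where such estimates are available, their method combined with Lemma 1 is a second route to polynomial size. Theorem 1 assumes nothing about conditional probabilities.

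## 5. A Factorization of Almost Linear Size

The polynomial in (7) has a high degree. For weak couplings a different construction comes within a logarithmic factor of the size of (2) on a tree.

THEOREM 2 (ALMOST LINEAR FACTORIZATION) *Let*

$$f(x)=\sum_{v=1}^nh_v(x_v)+\sum_{j=1}^lf_j(x_{s_j})$$

*with arbitrary functions $h_v$. Assume that $|s_j|\le k$, and that each set $\Gamma_j=\{i: s_i\cap s_j\ne\emptyset\}$ has at most $D$ elements. If*

$$\operatorname{span}(f_j)\le\delta:=\frac1{4D}\qquad\text{for all }j, \tag{10}$$

*then $p_f$ has an exact factorization of size $O(n+4^kD\,l\log(2l))$. For fixed $k$ and $D$ its depth is $O(\log(2l))$.*

The proof has three parts. First we construct a trial. Its failures have an unwanted distribution. Then we construct a coin whose probability is exactly the density of the failures relative to $p_f$. Finally this coin is used to cancel them.

### 5.1. The Repair Algorithm

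Let $\mu$ be the product distribution proportional to $\exp\sum_vh_v(x_v)$. Let $w_j=\exp(f_j-\max f_j)$, so that $e^{-\delta}\le w_j\le1$. Writing $p=p_f$, we have

$$p(x)=\frac1Z\,\mu(x)\prod_jw_j(x),\qquad Z=\sum_y\mu(y)\prod_jw_j(y).$$

The algorithm keeps a point $X$ and a working copy $t_j$ of each $w_j$. The copy is $w_j$ with some arguments frozen to constants. Hence

$$a_j(x):=e^{-\delta}\,\frac{w_j(x)}{t_j(x)}$$

depends only on $x_{s_j}$ and lies in $[e^{-2\delta},1]$. In particular $1-a_j\le1/(2D)$. Set $T=\lceil8\ln(3l)\rceil$.

**REPAIR**

- **STEP 0:** Draw $X$ from $\mu$. Freeze all arguments of every $t_j$ to 0. Set $R_1\Leftarrow\{1,\dots,l\}$ and $r\Leftarrow1$.
- **STEP 1:** Set $R_{r+1}\Leftarrow\emptyset$. Test all $j\in R_r$ in a fixed order. The test of $j$ passes with probability $a_j(X)$.
  - If it passes, set $t_j\Leftarrow w_j$.
  - If it fails, let $\xi=X_{s_j}$. In every $t_i$ with $i\in\Gamma_j$, freeze the free arguments which belong to $s_j$ to their values in $\xi$. Add $\Gamma_j$ to $R_{r+1}$. Redraw $X_{s_j}$ from $\mu$.
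- **STEP 2:** If $r<T$, set $r\Leftarrow r+1$ and go to STEP 1. Otherwise output $X$ and $R=R_{T+1}$.

REPAIR is a truncated variant of the randomness recycler of Fill and Huber (2000) and of the local resampling of Feng et al. (2019). Part (a) of the next lemma corresponds to their invariants.

The *history* $H$ lists the outcomes of the tests, together with the values $\xi$ of the failed ones. It determines all $t_j$ and all $R_r$.

LEMMA 3 *At the end of REPAIR the following holds.*

*(a) $P(H,X=x)=c(H)\,\mu(x)\prod_jt_j(x)$, where $c(H)$ does not depend on $x$.*

*(b) $t_j=w_j$ for all $j\notin R$.*

*(c) $P(R\ne\emptyset)\le1/3$.*

**Proof:** (a) We use induction over the tests. The formula holds at the start, because all $t_j$ are constant. A passed test multiplies the probability by $e^{-\delta}w_j(x)/t_j(x)$. This replaces $t_j$ by $w_j$ and multiplies $c(H)$ by $e^{-\delta}$.

Consider a failed test with value $\xi$. Let $x^\xi$ be $x$ with the coordinates in $s_j$ replaced by $\xi$. The probability of the extended history and the new point $x$ is

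$$c(H)\,\mu(x^\xi)\prod_it_i(x^\xi)\cdot\bigl(1-a_j(\xi)\bigr)\cdot\mu(x_{s_j}).$$

We have $\mu(x^\xi)\mu(x_{s_j})=\mu(\xi)\mu(x)$, and $t_i(x^\xi)$ is the value of the updated copy at $x$. So the formula holds with the new constant $c(H)\mu(\xi)(1-a_j(\xi))$.

(b) We show by induction that $t_j=w_j$ after round $r$ whenever $j\notin R_{r+1}$. No test in $\Gamma_j$ has failed in this round. If $j\in R_r$, its own test has therefore passed, and $t_j$ was not changed afterwards. If $j\notin R_r$, then $t_j=w_j$ held before the round, and $t_j$ was not changed.

(c) Given the past, a test fails with probability at most $1/(2D)$. A failure adds at most $D$ indices. Hence $E|R_{r+1}|\le\frac12E|R_r|$, and $E|R|\le l\,2^{-T}\le1/3$. □

Set

$$\alpha=P(R=\emptyset)\ge\tfrac23,\qquad\nu(x)=P(X=x,\ R\ne\emptyset).$$

By (a) and (b), $P(X=x,R=\emptyset)=\alpha p(x)$. So REPAIR is a trial, and $X$ has distribution $\alpha p+\nu$. Lemma 1 would remove $\nu$, but at the cost of a factor $n$. The next lemma avoids this.

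### 5.2. A Coin for the Density of the Failures

LEMMA 4 *There is an operator with input $x$ whose output bit is 1 with probability exactly $\nu(x)/p(x)$. It consists of one modified run of REPAIR and at most $3l$ further coins.*

**Proof:** For $1\le r\le T+1$ let

$$\lambda_r=\frac1D\Bigl(\frac78\Bigr)^{T+1-r},\qquad z_r=e^{\lambda_r}.$$

Run REPAIR on a fresh point $X$, with tests which have three outcomes. Consider the test of $j$ in round $r$. Let $d\le D$ be the number of elements of $\Gamma_j$ which are not yet in $R_{r+1}$. The test

- passes with probability $a_j(X)/z_r$,
- fails with probability $(1-a_j(X))\,z_{r+1}^{\,d}/z_r$,
- aborts the run with the remaining probability.

We check that the first two numbers add up to at most 1. We have $D\lambda_{r+1}\le1$, and $e^y-1\le(e-1)y$ on $[0,1]$. Therefore

$$a_j+(1-a_j)z_{r+1}^{\,d}\le1+\frac{e^{D\lambda_{r+1}}-1}{2D}\le1+\frac{e-1}{2}\lambda_{r+1}\le1+\lambda_r\le z_r .$$

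Compared with the original run, round $r$ multiplies the probability of a history by $z_r^{-|R_r|}z_{r+1}^{|R_{r+1}|}$. The product over all rounds telescopes. By Lemma 3(a), the modified run ends without abort, with history $H$ and point $y$, with probability

$$e^{-l\lambda_1+|R|/D}\;c(H)\,\mu(y)\prod_jt_j(y). \tag{11}$$

Now flip two coins for each $j\in R$, with probabilities

$$e^{-\delta}\frac{w_j(X)}{t_j(X)}\qquad\text{and}\qquad e^{-\delta}\frac{t_j(x)}{w_j(x)} .$$

The first coin uses the point of the run. The second uses the input. By Lemma 3(b), the product of the quotients over $j\in R$ equals their product over all $j$.

Multiply (11) by the probability that all these coins show 1, and sum over $y$. The sum produces the factor $Z$. Since $1/D-2\delta=1/(2D)$, the result is

$$e^{-l\lambda_1+|R|/(2D)}\;c(H)\,Z\prod_j\frac{t_j(x)}{w_j(x)}\;=\;e^{-l\lambda_1+|R|/(2D)}\;\frac{P(H,X=x)}{p(x)}, \tag{12}$$

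where $P$ refers to the original algorithm.

It remains to cancel the exponential factor. The choice of $T$ gives

$$l\lambda_1\le\frac{l\,e^{-T/8}}{D}\le\frac1{3D}.$$

For the smallest element of $R$, flip a coin with probability $e^{l\lambda_1-1/(2D)}\le1$. For every other element of $R$, flip a coin with probability $e^{-1/(2D)}$.

Output 1 if the run was not aborted, $R\neq\emptyset$, and all coins flipped after the run show 1. By (12), each history with $R\ne\emptyset$ contributes $P(H,X=x)/p(x)$. The sum over these histories is $\nu(x)/p(x)$. □

### 5.3. The Exchange Step

The last step compares two points and keeps one. It resembles the proportional imitation rule of Schlag (1998).

**Proof of Theorem 2:** Run REPAIR twice independently, with results $(X,R)$ and $(X',R')$. Apply the operator of Lemma 4 to $X$ and call the result $C$. Flip a further coin $C'$ with probability

$$\kappa=\frac{1-\alpha}{\alpha^2}\le\frac34 .$$

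Replace $X$ by $X'$ if $R'=\emptyset$ and, in addition, either $R\neq\emptyset$ or $C=C'=1$. Output the resulting point.

The probability that $X=x$ and that it is replaced is

$$\alpha\Bigl(\nu(x)+\alpha p(x)\,\frac{\nu(x)}{p(x)}\,\kappa\Bigr)=(\alpha+\alpha^2\kappa)\,\nu(x)=\nu(x). \tag{13}$$

So a replacement has total probability $1-\alpha$. It depends on the second run only through the event $R'=\emptyset$. Given a replacement, $X'$ therefore has distribution $p$. The output has distribution

$$(\alpha p+\nu)-\nu+(1-\alpha)p=p .$$

We now bound the size. For each $j$ we store the frozen arguments of $t_j$ with their values, and the membership of $j$ in $R_r$ and $R_{r+1}$. Each round executes all $l$ tests and ignores those outside $R_r$.

The outcome of a test depends on the $k$ arguments of $w_j$, the $k$ arguments actually used by $t_j$, and the binary digits of $d$. Its tables have size $O(4^kD)$. Computing $d$ and updating the stored data takes $O(kD)$ gates. There are three runs with $lT$ tests each. Drawing the initial points and performing the exchange has size $O(n)$. The final coins have size $O(4^kl)$. This gives the stated bound.

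For the depth, color the indices greedily with at most $D^2$ colors so that indices of equal color have disjoint sets $\Gamma_j$. Order the tests by color. Tests of equal color use disjoint data and can be executed in parallel. For fixed $k$ and $D$, a round thus has constant depth. Collecting the abort bits, finding the smallest element of $R$ and forming the final conjunctions takes size $O(lT)$ and depth $O(\log(2l))$ with balanced trees. □

**Remark:** All tables except the single number $\kappa$ are explicit expressions in the subfunctions. If $\kappa'\in[0,1]$ is used instead of $\kappa$, then (13) shows that the output has distribution

$$p+\alpha^2(\kappa'-\kappa)\bigl((1-\alpha)p-\nu\bigr).$$

Lemma 4 implies $0\le\nu\le p$. So every point has a relative error of at most $|\kappa'-\kappa|$.

**Example:** Take the 2-D spin system $\beta\sum J_{uv}\sigma_u\sigma_v$ with $J_{uv}=\pm1$, and add arbitrary external fields. Here $k=2$ and $D=7$. For $0<\beta\le1/56$ there is an exact factorization of size $O(n\log n)$ and depth $O(\log n)$. The same holds on every graph of bounded degree, with a bound on $\beta$ which depends only on the degree.

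Condition (10) is within a factor of about two of the general condition under which Feng et al. (2019, Theorem 4.3) obtain linear *expected* time.

## 6. Lower Bounds for Restricted Factorizations

Our factorizations differ from (2) in two ways. They have auxiliary variables, and they violate the running intersection property. Neither change is sufficient alone. The arguments for this are standard. We include them to make the comparison precise.

**Proposition 3:** *Let $p$ be the Boltzmann distribution of (9) with $\beta>0$. Let the graph have $n\geq2$ vertices, maximum degree $\Delta\ge1$ and treewidth $\omega$. Let $\chi$ be the least number of edges leaving a set of between $n/3$ and $2n/3$ vertices.*

*(a) Every exact factorization without auxiliary variables has size at least $2^\omega$.*

*(b) If $p$ is a marginal of a product of the form (2) over binary variables, whose sets have the running intersection property, then some set has at least $\chi/(2\Delta^2)$ elements.*

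**Proof:** (a) Number the vertices in the order of the factorization. Let $C_i$ be the set of $j<i$ which are joined to $i$ by a path whose inner vertices are all larger than $i$. This is the neighborhood of $i$ when the vertices are eliminated in reverse order. Hence $|C_i|\ge\omega$ for some $i$.

Let $j\in C_i$, and fix all variables before $i$ except $j$. What remains is a ferromagnet with fields in which $i$ and $j$ are connected. Take two independent copies $\sigma,\sigma'$ of it, and let $F$ be the set on which they differ. Then

$$\operatorname{Cov}(\sigma_i,\sigma_j)=2E\bigl[\mathbf 1_{\{i,j\in F\}}\,\sigma_i\sigma_j\bigr].$$

Given $F$, the spins $\sigma_F$ form a ferromagnet with coupling $2\beta$ and no fields. Expanding $\prod(1+\sigma_u\sigma_v\tanh2\beta)$ shows that their correlations are nonnegative, and positive for connected vertices. So the covariance is positive.

Thus $p(x_i\mid x_1,\dots,x_{i-1})$ depends on $x_j$. Every $j\in C_i$ is therefore a parent of $i$.

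(b) The sets form a junction tree (Lauritzen 1996). It has a node $s$ such that each branch at $s$ contains at most $n/2$ of the variables $X_v$ outside $s$. Given the values on $s$, the branches are independent. Group the branches and the single variables $X_v\in s$ into two sides $I$ and $\bar I$, each with between $n/3$ and $2n/3$ of the $X_v$. The matrix $p(x_I,x_{\bar I})$ is a sum of $2^{|s|}$ matrices of rank at most one.

Among the edges between the two sides, choose greedily an induced matching with $m\ge\chi/(2\Delta^2)$ edges. Fix all variables outside the matching. Up to nonzero row and column factors, the resulting submatrix is the $m$-th Kronecker power of

$$\begin{pmatrix}e^{\beta}&e^{-\beta}\\e^{-\beta}&e^{\beta}\end{pmatrix}.$$

It has rank $2^m$. Hence $|s|\ge m$. □

Both $\omega$ and $\chi$ are of order $\sqrt n$ for the square grid, and of order $n$ for expanders of bounded degree. The sizes for the ferromagnet compare as follows.

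*Table 1.* Size of exact factorizations for fixed $\beta>0$

| Graph | No auxiliary variables, or running intersection | This paper, small $\beta$ | This paper, any $\beta$ |
|---|---|---|---|
| 2-D grid | $2^{\Omega(\sqrt n)}$ | $O(n\log n)$ | $n^{O(1)}$ |
| Expander of bounded degree | $2^{\Omega(n)}$ | $O(n\log n)$ | $n^{O(1)}$ |

## 7. Conclusion

Treewidth does not limit exact factorization once auxiliary variables are admitted. For functions of polynomial length and span, polynomial size along the annealing path is equivalent to the existence of small mutation operators fulfilling (5) and (6). For weak couplings and bounded overlap, size $O(n\log n)$ is sufficient on every graph.

The results have limits. They concern the existence of factorizations with real tables. We do not give an efficient method for computing the shifts and constants of Theorem 1 or the number $\kappa$ of Theorem 2. The tables are not marginal frequencies of a selected population, so they cannot be estimated in the way the Factorized Distribution Algorithm estimates (2). Nor do we claim that every ADF has a small factorization at low temperature.

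Two questions remain open. The first is whether the logarithm in the size bound of Theorem 2 can be removed. The second is whether almost linear size can be reached for all functions with rapidly mixing single-site chains.
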